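# Sequential Peer Prediction without a Margin or a Mean Field: Tight Regret for Workers with Fixed Response Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who pays crowd workers by peer prediction must choose a bonus level without ever seeing a correct answer. Liu and Chen (2017) learn this level with regret $\tilde O(T^{3/4})$. They assume binary answers, symmetric errors, accuracy bounded away from $1/2$, and workers who are identical or satisfy a mean-field condition. We determine the cost of dropping these assumptions in their model where each of $N$ workers responds to the bonus through a fixed unknown curve, which we take to be Lipschitz.

We show two things. (1) With $m$ possible answers, an unknown prior, and arbitrary confusion matrices whose average weakly favors the truth, the minimax regret is $\tilde\Theta(T^{1-1/(4m-2)}+T/N)$ if a task can be shown to $2m-1$ workers. Otherwise it is linear. (2) With binary symmetric errors, no worker worse than chance, and mean accuracy at least $(1+\gamma)/2$ for a known $\gamma\le 1/2$, it is $\tilde\Theta(\min\{T^{4/5},(T/\gamma)^{2/3}\}+T(2-N\gamma)_+^2/N)$. We also give lower bounds for rational workers when the margin shrinks and the bonus cap grows with $T$.

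## 1 Introduction

Peer prediction pays for answers that cannot be checked by comparing them with the answers of other workers. A larger bonus may buy better answers, but it costs more. A requester who does not know her crowd has to find the right level by experiment, and her experiments reveal only who agreed with whom.

Liu and Chen (2017) posed this as a learning problem with posted prices and proved a regret bound of $\tilde O(T^{3/4})$. They did so first for rational workers, and then for workers whose accuracy is a fixed function of the bonus. Their method recovers accuracy from the probability that two answers match.

They leave two questions open. The first is whether one can remove the *margin* assumption, that accuracy stays away from $1/2$. The second is whether heterogeneous workers can be handled without the *mean-field* assumption. Taken literally, that assumption makes the workers within a group identical.

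This paper settles both questions for the model with fixed response curves. It also treats asymmetric errors and larger answer sets. We allow classes that nobody can tell apart, classes of tiny probability and, in the general model, workers who are systematically wrong. The individual workers are then not identifiable, yet the best bonus can still be learned up to a loss of order $1/N$.

Our contributions are as follows. (1) We find the minimax regret for general confusion matrices, jointly in $T$ and $N$ (Theorem 5). The mechanism uses agreement data to split the crowd into teams with nearly equal confusion matrices, which replaces the mean-field assumption. (2) For binary symmetric errors we find the minimax regret jointly in $T$, $N$ and the margin $\gamma$ (Theorem 6). (3) For rational workers with a vanishing margin and a growing bonus cap, we prove lower bounds of $T^{3/4}$ under symmetric errors and $T^{5/6}$ under asymmetric errors (Theorem 7).

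| Workers with fixed Lipschitz curves | Minimax regret, up to logarithms |
|---|---|
| Binary symmetric, fixed $N$ and $\gamma$, $N\gamma\ge2$ | $T^{2/3}$ |
| Binary symmetric, fixed $N$ and $\gamma$, $N\gamma<2$ | $T$ |
| Binary symmetric, identical workers, no margin | $T^{4/5}$ |
| Binary asymmetric, no margin, three workers per task | $T^{5/6}+T/N$ |
| $m$ answers, no margin, $2m-1$ workers per task | $T^{1-1/(4m-2)}+T/N$ |
| $m$ answers, fewer workers per task | $T$ |

Section 1.1 reviews earlier work and Section 2 sets up the problem. Section 3 studies what agreement reveals in a single stage. Section 4 gives the mechanisms and the regret bounds, and Section 5 concludes. Full proofs are in the Appendix.

### 1.1 Related work

The closest work is Liu and Chen (2017), which follows a mechanism that also asks workers for their costs (Liu and Chen 2016). Later papers use peer scores to select experts (Liu and Helmbold 2020) or study workers who learn (Feng, Yu, and Chen 2022). A recent survey (SoK 2026, §7.2) describes a mechanism of Han et al. with payment regret of order $\sqrt T$. It uses a warm start with ground truth and an invertibility condition.

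When the requester's utility can be sampled, choosing a payment is a bandit problem (Ho, Slivkins, and Vaughan 2016; Zhu et al. 2023). For Lipschitz utilities the regret is then $\tilde\Theta(T^{2/3})$ (Kleinberg 2004). Our elimination scheme and our use of hidden bumps come from that literature.

Our worker model is that of Dawid and Skene (1979). Guarantees for recovering its parameters depend on non-degeneracy conditions (Zhang et al. 2016; Bonald and Combes 2017). For binary symmetric errors, Bonald and Combes (2016) show that agreement rates determine all accuracies when, in our notation, $N\gamma>2$. They also note that a lone expert is invisible. The threshold and that example are theirs. We add a stability bound that holds uniformly at and below the threshold, and the matching regret.

The number $2m-1$ is the classical identifiability threshold for mixtures (Blischke 1964; Rabani, Schulman, and Swamy 2014). The estimation rate $n^{-1/(4m-2)}$ and the underlying moment comparisons are due to Heinrich and Kahn (2018) and Wu and Yang (2020); see also Fan and Li (2023). From Doss et al. (2023) we take the idea of reducing dimension with second moments before using higher ones.

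In our setting those comparisons would need identically distributed answers. Gordon et al. (2021; 2024) allow different distributions, and the first of these papers builds synthetic identical observations. Both assume separated components and a lower bound on the prior. Our Lemma 3 covers nearly identical distributions with neither assumption.

## 2 Problem Formulation

### 2.1 Tasks and workers

Each task has a hidden answer $Y\in[m]$, drawn independently from an unknown prior $\pi$. Worker $i\in[N]$, when offered bonus $B\in[0,1]$, gives answer $l$ with probability $Z_i(B,l)$. This probability depends on $Y$, so we treat it as a random variable on a space with $m$ points. Answers are independent given the hidden answers.

Write $\bar Z(B,l)=\frac1N\sum_iZ_i(B,l)$, and let $\bar Z(B)$ be the corresponding probability vector. The **general model** makes two assumptions.

- **(A1)** For each value of $Y$, every $Z_i(\cdot,l)$ is $\Lambda$-Lipschitz.
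- **(A2)** $\bar Z(B,Y)=\max_l\bar Z(B,l)$ for all $B$.

Assumption (A2) fixes the meaning of the labels, and it allows ties.

The **symmetric model with margin $\gamma$** is a special case. Answers are $L_i\in\{-1,+1\}$, and worker $i$ is correct with probability $(1+x_i(B))/2$ whatever $Y$ is. The *skills* satisfy $x_i(B)\in[0,1]$ and $\frac1N\sum_ix_i(B)\ge\gamma$. The requester knows $\gamma$.

### 2.2 Reward mechanism

We use the score of Dasgupta and Ghosh (2013). A worker gains a point for matching a reference worker on a common task. He loses a point if their answers match on two tasks that they do not share. His payment is his bonus times this score. For a random pair of workers the mean score is
$$\sigma(B)=\frac1{N(N-1)}\sum_{i\ne j}\sum_l\mathrm{Cov}\big(Z_i(B,l),Z_j(B,l)\big).$$

### 2.3 Data requester model

Fix an odd $K$. Let $\mathcal P(B)$ be the probability that the plurality vote of $K$ distinct random workers is correct, with ties broken uniformly. For a known $\eta>0$, the requester's utility is
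$$\mathcal U(B)=\mathcal P(B)-\eta B\sigma(B).$$
Let $B^*$ maximize $\mathcal U$. By (A1), $\mathcal U$ is $\Lambda'$-Lipschitz for a constant $\Lambda'$. Our upper bounds use (A1) only through this fact.

### 2.4 Sequential learning setting

At each stage $t\le T$ the requester hands out at most $M$ fresh tasks, each to at most $k$ workers. Worker $i$ receives $M_i(t)$ tasks and a bonus $B_{i,t}$. The requester sees only the answers and who gave them. As in Liu and Chen (2017), the regret is
$$R(T)=\mathbb E\sum_{t\le T}\sum_i\frac{M_i(t)}{\sum_jM_j(t)}\big(\mathcal U(B^*)-\mathcal U(B_{i,t})\big).$$
We write $R^*(T)$ for its minimax value over mechanisms and instances.

We assume $T,k\ge2$ and $N\ge\max\{k,K\}$. We also assume $M\ge k+1$, so that a stage can hold one common task and the unshared tasks needed for scoring.

Constants $c,C>0$ may depend on $m,K,k,M,\eta,\Lambda$, but never on $T$, $N$ or $\gamma$. Stages thus have bounded size, like Liu and Chen's exploration stages. Finally, we take $\Lambda$ to be at least a constant $\Lambda_0(K,\eta)\ge2$, given in Appendix E. Some such condition is needed, since a zero bonus can always be optimal if workers barely respond to it.

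## 3 One stage analysis

Consider first the symmetric model at a fixed bonus. Put
$$S=\sum_ix_i,\qquad Q_i=x_i(S-x_i),\qquad Q=\sum_iQ_i.$$
Since $\mathbb E[L_iL_j]=x_ix_j$ for $i\neq j$, the $Q_i$ are observable. Solving for $x$ is the perturbed quadratic system that Liu and Chen ask about. Write $\mathcal P(x)$ for the accuracy of the vote under skills $x$.

**Lemma 1.** *Let $x,x'\in[0,1]^N$ have sums $S\ge S'$, with $S>0$. Suppose $|Q-Q'|\le\delta$ and $|Q_i-Q_i'|\le\delta$ for all $i$. Then*
$$S^2-S'^2\le14\delta+4(2-S)_+^2$$
*and*
$$|\mathcal P(x)-\mathcal P(x')|\le\frac CN\Big(\min\{S,\delta/S\}+(2-S)_+^2\Big).$$

In the general model, the requester cannot compare a worker with an independent copy of himself. She therefore misses the diagonal of each matrix of second moments. A variant of the standard trace–rank inequality limits the damage.

**Lemma 2.** *Let $D$ be a $q\times q$ matrix of rank at most $2m$, with $|D_{rr}|\le1$ and $|D_{rs}|\le\delta$ for $r\ne s$. Then $\sum_r|D_{rr}|\le2m+\sqrt{2m}\,q\delta$.*

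*Proof.* Call the sum $t$. It is at most the nuclear norm of $D$, so $t^2\le2m\|D\|_F^2\le2m(t+q^2\delta^2)$. The bound follows. ∎

The last lemma compares mixtures that are observed through slightly different views. Throughout, put $v=2m-1$.

For $x=(x^1,\dots,x^v)\in([0,1]^d)^v$, call $x^j$ the $j$-th *view*. Define the *spread* as $s(x)=\max_j\|x^j-x^1\|_\infty$. A monomial is *multilinear* if it has at most one factor from each view. Let $W_1$ be the Wasserstein distance for the sup norm.

**Lemma 3.** *Let $X,\tilde X$ be random points of $([0,1]^d)^v$, each taking at most $m$ values and having mean spread at most $\epsilon$. Suppose the expectations of each multilinear monomial under $X$ and $\tilde X$ differ by at most $\epsilon^v$. Then $W_1(X^1,\tilde X^1)\le C_m\epsilon$.*

The views may differ by $\epsilon$, although the moments must be accurate to $\epsilon^{2m-1}$. This tolerance is what lets us use a heterogeneous crowd.

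## 4 Sequential learning

### 4.1 Challenges

The first challenge is the number of bonus levels. Even with identical workers, evaluating one level to accuracy $\epsilon$ can take $\epsilon^{-(4m-2)}$ tasks. Doing so separately at $1/\epsilon$ levels gives the weaker exponent $1-1/(4m-1)$. We use the fact that all the variables $\bar Z(B,l)$ lie in one space of dimension $m$. Comparing workers who are paid *different* bonuses reveals at most $m$ *anchors* that approximately span the rest. Only the anchors need the expensive measurement.

The second challenge is heterogeneity. Lemma 3 needs $v$ disjoint teams with nearly equal confusion matrices. Random teams typically differ by $N^{-1/2}$, and we need $N^{-1}$. We therefore fit a model to the pairwise agreements and balance the teams in that model. The fitted model may be far from the truth, but Lemma 2 shows that its balanced teams are also balanced in the true one.

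### 4.2 Mechanism

The outer loop calls a subroutine that estimates $\mathcal U$ to within $C_1\epsilon$ on a set $\mathcal B$, offering only bonuses from $\mathcal B$.

> **Mechanism 1** (`Eliminate`), with parameter $\epsilon_0\in[1/T,1]$.
>
> Start with the single active interval $[0,1]$. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge\epsilon_0$:
>
> 1. Let $\mathcal B$ be the midpoints of the active intervals. Obtain estimates $\hat{\mathcal U}$ on $\mathcal B$.
> 2. Discard each interval whose estimate is more than $(2C_1+\Lambda')\epsilon$ below the best. Split the others in half.
>
> Then offer any point of an active interval. Stop whenever stage $T$ is reached.

Let $\Xi=\mathcal B\times[m]$. For $\epsilon\ge1/N$, cut the crowd into as many blocks of $\lfloor\epsilon N\rfloor$ workers as possible, and ignore the remaining workers. The number of blocks $q$ lies in $[1/\epsilon,2/\epsilon]$.

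For $\xi=(B,l)$, let $V_{r\xi}$ be the average of $Z_i(B,l)$ over block $r$, and let $\bar V_\xi=\frac1q\sum_rV_{r\xi}$. To *fit* means to choose any $[0,1]$-valued variables, on any $m$-point probability space, whose moments match the estimates within their error bounds.

> **Mechanism 2** (`Explore_Teams`).
>
> 1. *Second moments.* For all $\xi,\xi'\in\Xi$, estimate each $\mathbb E[V_{r\xi}V_{s\xi'}]$ with $r\ne s$ to within $\epsilon$. Estimate their average to within $\epsilon^2$. Fit a model to the former estimates. Combine its diagonal terms with the estimated average to estimate $\mathbb E[\bar V_\xi\bar V_{\xi'}]$.
> 2. *Anchors.* Fit $(\tilde V_\xi)_{\xi\in\Xi}$ to these second moments. Choose $\mathcal A\subseteq\Xi$ with $|\mathcal A|\le m$ such that $\tilde V_\xi=\sum_{a\in\mathcal A}c_{\xi a}\tilde V_a$ and all $|c_{\xi a}|\le1$.
> 3. *Teams.* For $a\in\mathcal A$ and $r\ne s$, estimate $\mathbb E[V_{ra}V_{sa}]$ to within $\epsilon^2$, and fit $(\tilde V_{ra})$. Partition the blocks into $v$ teams whose sizes and fitted sums agree to within $O(1)$. Let $X^j_a$ be the average of the true $V_{ra}$ over team $j$.
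> 4. *High moments.* Estimate the multilinear moments of $X=(X^1,\dots,X^v)$ to within $\epsilon^v$. Fit $\tilde X$, subject to mean spread at most $C\epsilon$.
> 5. *Output.* Let $\hat Z(B)$ be the Euclidean projection of $\big(\sum_ac_{(B,l),a}\tilde X_a^1\big)_l$ onto the simplex. Return $\hat{\mathcal U}(B)=\Phi_B(\hat Z(B))$.

In the last step,
$$\Phi_B(Z)=\mathbb E\max_lf_l(Z)-\eta B\sum_l\mathrm{Var}(Z_l),$$
where $f_l(z)$ is the probability that $l$ wins a vote of $K$ independent answers drawn from $z$. If a fit does not exist, the subroutine returns zeros.

### 4.3 Performance in the general model

**Lemma 4.** *Let $k\ge2m-1$. Let $1/\epsilon\le\min\{N,T\}$ be an integer, and let $|\mathcal B|\le1/\epsilon$. Then* `Explore_Teams` *uses at most $C\epsilon^{-(4m-2)}\log T$ stages and offers only bonuses in $\mathcal B$. With probability at least $1-T^{-2}$, it estimates $\mathcal U$ on all of $\mathcal B$ to within $C_1\epsilon$.*

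**Theorem 5.** *Consider the general model.*

*(a) If $k\ge2m-1$, then*
$$c\Big(T^{1-\frac1{4m-2}}+\frac TN\Big)\le R^*(T)\le C\Big(T^{1-\frac1{4m-2}}\log T+\frac TN\Big).$$

*(b) If $k\le2m-2$, then $R^*(T)\ge cT$.*

*The first term of the lower bound in (a), and the bound in (b), hold even for identical workers.*

*Proof (sketch; see Appendix D).* During phase $\epsilon$, every offered bonus is $O(\epsilon)$-optimal, so Lemma 4 gives the upper bound.

For the lower bounds we build two mirror-image crowds whose answers are within $O(\epsilon)$ of uniform. The bonus shifts answers toward higher labels, which helps under one prior and hurts under the other. The two crowds have the same moments through order $2m-2$. A lone expert gives the term $T/N$. ∎

Part (b) shows that pairwise matching cannot be extended to asymmetric binary errors. Its instances are fixed and have a positive margin.

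### 4.4 Performance in the symmetric model

Under symmetric errors, pairs are enough.

> **Mechanism 3** (`Explore_Pairs`).
>
> For each $B\in\mathcal B$:
>
> 1. Offer $B$ to a fresh uniformly random pair in each of $C\log T/(\epsilon\max\{\epsilon,\gamma\})^2$ stages.
> 2. Estimate $Q,Q_1,\dots,Q_N$, and choose any $\hat x\in[0,1]^N$ that matches these estimates within their error bounds.
> 3. Return $\mathcal P(\hat x)$ minus $\eta B$ times the average realized score.

**Theorem 6.** *Consider the symmetric model with margin $\gamma\in[0,1/2]$ and any $k\ge2$. Put*
$$\epsilon_1=\min\{T^{-1/5},(\gamma^2T)^{-1/3}\},\qquad\beta=\frac{(2-N\gamma)_+^2}N.$$
*Then*
$$cT(\epsilon_1+\beta)\le R^*(T)\le CT(\epsilon_1\log T+\beta).$$
*If the workers are known to be identical, the same bounds hold with $\beta=0$. The lower bounds hold even if the prior is known to be uniform.*

This answers both of Liu and Chen's questions for fixed response curves. Removing the margin raises the exponent to $4/5$, even for identical workers. Removing the mean-field assumption costs nothing in rate when $N\gamma\ge2$, and makes regret linear when $N\gamma<2$.

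### 4.5 Rational workers

In Liu and Chen's main model, answers are binary and identical workers choose high or low effort after seeing a private cost. Bonuses range over $[0,\bar B]$. Here $\mathcal U(B)$ is the equilibrium utility under a common bonus $B$.

**Theorem 7.** *Suppose costs are uniformly distributed and workers play the truthful threshold equilibrium of each stage. For every $T$ there are a cap $\bar B$ and two instances such that every posted-bonus mechanism has, on one of them, regret*

- *$\Omega(T^{3/4})$, with symmetric errors, low-effort accuracy $\frac12+\Theta(T^{-1/4})$ and $\bar B=\Theta(T^{1/4})$.*

*If errors may be asymmetric and the prior is unknown, the same holds with regret*

- *$\Omega(T^{5/6})$, with low-effort accuracy $\frac12+\Theta(T^{-1/6})$ on each class and $\bar B=\Theta(T^{1/6})$.*

*In these instances expected payments are bounded, and accuracy and utility are $O(1)$-Lipschitz in $B/\bar B$.*

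So a guarantee that is uniform in the margin and the cap cannot have an exponent below $3/4$. The theorem makes no claim about rational workers with a fixed margin.

## 5 Conclusion

For workers with fixed Lipschitz response curves, we have determined the regret of learning a peer prediction bonus up to a logarithm. (1) Under binary symmetric errors, a fixed margin and total skill at least two give the usual bandit exponent $2/3$. (2) With arbitrary confusion matrices and $2m-1$ workers per task, the exponent is $1-1/(4m-2)$, and heterogeneity adds $\Theta(T/N)$.

Our mechanisms do not address workers who try to manipulate future prices. We also do not claim that the fitting steps are computationally efficient.

# Appendix

In the binary case, let $\Psi(x)=\sum_j\Psi_jx^j$ be the accuracy of a majority of $K$ workers who all have skill $x$. The function $\Psi-\frac12$ is odd, and $\Psi'(x)=\alpha(1-x^2)^{(K-1)/2}$ for a constant $\alpha>0$. The vote is symmetric and affine in each voter's skill, so
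$$\mathcal P(x)=\sum_{j\le K}\Psi_j\,e_j(x)\Big/\binom Nj,\tag{1}$$
where $e_j$ is the $j$-th elementary symmetric polynomial.

## A Proof of Lemma 1

Put $h=x-x'$, $y=(x+x')/2$, $H=S-S'$ and $\Sigma=(S+S')/2$. Then
$$Q_i-Q_i'=h_i(\Sigma-2y_i)+y_iH,\qquad Q-Q'=2\Sigma H-2\sum_iy_ih_i.\tag{2}$$

**The sums.** We claim that
$$\Sigma H\le\tfrac72\delta+\tfrac12(2-\Sigma)_+^2.\tag{3}$$

First suppose that some $y_i>\Sigma/2$. Then $\Sigma<2$. Since $x_i\le1$, we have $h_i\le2-2y_i$. By (2),
$$y_iH\le\delta+(2-2y_i)(2y_i-\Sigma)\le\delta+\tfrac14(2-\Sigma)^2.$$
As $\Sigma<2y_i$, this gives (3).

Now suppose that all $y_i\le\Sigma/2$. We may assume $\Sigma H>3\delta$. If $y_i\ge\Sigma/3$, then $h_i(\Sigma-2y_i)\le\delta-y_iH<0$, so $h_i<0$. If $y_i<\Sigma/3$, then (2) gives $h_i\le3\delta/\Sigma$. Hence $\sum_iy_ih_i\le3\delta$, and the second identity in (2) gives (3).

Since $H\le2\Sigma$,
$$(2-\Sigma)_+^2\le2(2-S)_+^2+H^2/2\le2(2-S)_+^2+\Sigma H.$$
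Substituting in (3) gives $\Sigma H\le7\delta+2(2-S)_+^2$. As $S^2-S'^2=2\Sigma H$, the first assertion follows.

**The accuracies.** Let $p_j=\sum_ix_i^j$. By (1) and Newton's identities, $\mathcal P$ is a polynomial with bounded coefficients in the variables $p_j/N^j\in[0,1]$, for $j\le K$. Therefore
$$|\mathcal P(x)-\mathcal P(x')|\le C\sum_{j=1}^K|p_j-p_j'|/N^j.$$
Since $p_j,p_j'\in[0,S]$, this is at most $CS/N$. That settles the cases $S\le1$ and $S\le\delta/S$.

For $S>1$, put $E=\delta+(2-S)_+^2$. It suffices to bound each term by $CE/(NS)$.

- For $j=1$, the first assertion gives $H\le CE/S$.
- For $j=2$, the identity $p_2=S^2-Q$ gives $|p_2-p_2'|\le CE$, and $S\le N$.
- For $j\ge3$, order the workers so that $y_1,y_2$ are the largest. For $i\ge3$ we have $y_i\le\Sigma/3$, so (2) gives $|h_i|\le CE$. By the previous two cases, $x_1+x_2$ and $x_1^2+x_2^2$ each change by at most $CNE$. The quantity $x_1^j+x_2^j$ is a fixed polynomial in these two. Hence $|p_j-p_j'|\le CNE$, which suffices because $N/N^3\le1/(NS)$. ∎

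## B Proof of Lemma 3

Regard the values of $X$ and $\tilde X$ as at most $2m$ separate atoms. Give each atom a weight $w$ equal to its probability, with a minus sign for the atoms of $\tilde X$. The weights sum to zero.

Take a minimum spanning tree of the atoms, using distances between their first views. Deleting an edge of length $g$ splits the atoms into sets $\mathcal L$ and $\mathcal R$ whose first views are at least $g$ apart. Moving mass along the tree gives
$$W_1(X^1,\tilde X^1)\le\sum_{\text{edges}}g\,|w(\mathcal R)|.$$
It remains to show that $g|w(\mathcal R)|\le C_m\epsilon$ for each edge. Since $|w(\mathcal R)|\le1$, we may assume $\epsilon<g\le1$.

Call an atom *tight* if its spread is at most $g/4$. By Markov's inequality, the other atoms have total absolute weight at most $8\epsilon/g$. Tight atoms on opposite sides are at least $g/2$ apart in every view.

**Claim.** *For every nonempty set $\mathcal S$ of atoms there is a multilinear polynomial $p_{\mathcal S}$ in the views $1,\dots,|\mathcal S|-1$ such that:*

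- *on $\mathcal S$ it takes values in $[0,1]$;*
- *it equals $0$ at the tight atoms of $\mathcal S\cap\mathcal L$ and $1$ at the tight atoms of $\mathcal S\cap\mathcal R$;*
- *its coefficients have absolute sum at most $(8/g)^{|\mathcal S|-1}$.*

We use induction on $|\mathcal S|$. If $\mathcal S$ has no tight atom on one of the two sides, a constant works.

Otherwise some coordinate $z$ of view $|\mathcal S|-1$ varies by at least $g/2$ on $\mathcal S$. Let atoms $a,b\in\mathcal S$ minimize and maximize it. As in Neville's interpolation scheme, set
$$\lambda=\frac{z-z(a)}{z(b)-z(a)},\qquad p_{\mathcal S}=\lambda\,p_{\mathcal S\setminus\{a\}}+(1-\lambda)\,p_{\mathcal S\setminus\{b\}}.$$
The two smaller polynomials do not use this view, so $p_{\mathcal S}$ is multilinear.

At $a$ it equals $p_{\mathcal S\setminus\{b\}}(a)$, and at $b$ it equals $p_{\mathcal S\setminus\{a\}}(b)$. At any other atom of $\mathcal S$ it is a convex combination of two values with the required properties. The coefficients of $\lambda$, and those of $1-\lambda$, have absolute sum at most $4/g$. This proves the claim.

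Apply the claim to the set of all atoms. The resulting $p$ equals the indicator of $\mathcal R$ at tight atoms, and differs from it by at most $1$ at the others. Therefore
$$|w(\mathcal R)|\le|\mathbb Ep(X)-\mathbb Ep(\tilde X)|+\frac{8\epsilon}g\le\Big(\frac{8\epsilon}g\Big)^v+\frac{8\epsilon}g\le(8^v+8)\frac\epsilon g.\qquad∎$$

## C Proof of Lemma 4

Since $\mathcal U$ is bounded, the subroutine may return zeros when $\epsilon$ exceeds a small constant. Assume from now on that $\epsilon$ is below that constant.

**Sampling.** Take disjoint sets of workers. Give one task to a random member of each set, offer the $j$-th member bonus $B_j$, and record whether he answers $l_j$. The product of these indicators is an unbiased sample of the expected product of the sets' average probabilities. For the average in Step 1, first draw the two blocks at random.

By Hoeffding's inequality, accuracy $\delta$ then takes $C\delta^{-2}\log T$ stages. The costs are as follows.

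- Step 1 uses $C|\Xi|^2(q^2\epsilon^{-2}+\epsilon^{-4})\log T\le C\epsilon^{-6}\log T$ stages.
- Step 3 uses $Cq^2\epsilon^{-4}\log T\le C\epsilon^{-6}\log T$ stages.
- Step 4 uses $C\epsilon^{-2v}\log T$ stages, and $2v=4m-2\ge6$.

There are $O(\epsilon^{-4})$ estimates, each made from fresh tasks. With probability at least $1-T^{-2}$ they are all accurate. We work on this event. As shown below, the true variables are then a feasible choice in every fit.

**Step 1.** The true and fitted matrices $(\mathbb E[V_{r\xi}V_{s\xi'}])_{r,s}$ each have rank at most $m$ and entries in $[0,1]$. They differ by at most $2\epsilon$ off the diagonal. By Lemma 2 and $q\le2/\epsilon$, their traces differ by at most $C$.

The moment $\mathbb E[\bar V_\xi\bar V_{\xi'}]$ is $q^{-2}$ times the sum of all entries. It is therefore estimated to within $\epsilon^2+C/q^2\le C\epsilon^2$.

**Step 2.** The variables $\tilde V_\xi$ are vectors in $\mathbb R^m$. Among them choose a basis of their span with maximum volume. Cramer's rule gives $|c_{\xi a}|\le1$; this is the barycentric spanner of Awerbuch and Kleinberg (2004). If the span is zero, take any one anchor and zero coefficients.

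The second moment of $\tilde V_\xi-\sum_ac_{\xi a}\tilde V_a$ is zero. It is a bounded linear combination of fitted second moments, each within $C\epsilon^2$ of the true one. Hence
$$\mathbb E\Big(\bar V_\xi-\sum_ac_{\xi a}\bar V_a\Big)^2\le C\epsilon^2\quad\text{for all }\xi\in\Xi.\tag{4}$$

**Step 3.** We first show that the teams exist, by the usual rounding argument (Beck and Fiala 1981). Let $u_r\in[0,1]^d$, with $d\le m^2+1$, list the constant $1$ and all values of the variables $\tilde V_{ra}$. Consider the polytope
$$z_{rj}\ge0,\qquad\sum_jz_{rj}=1,\qquad\sum_rz_{rj}u_r=\frac1v\sum_ru_r.$$
It contains $z\equiv1/v$. A vertex has at most $q+vd$ nonzero entries, so at most $vd$ blocks are split between teams. Assign those blocks arbitrarily. Each team's sum of the $u_r$ is then within $vd$ of its target in every coordinate.

In particular, team $\mathcal T_j$ has $q/v+O(1)$ blocks. Define
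$$\omega_r=\frac{\mathbf 1[r\in\mathcal T_j]}{|\mathcal T_j|}-\frac1q.$$
Then $|\omega_r|\le C/q$, and $|\sum_r\omega_r\tilde V_{ra}|\le C/q$ at every point of the fitted space.

Let $D_{rs}=\mathbb E[V_{ra}V_{sa}]-\mathbb E[\tilde V_{ra}\tilde V_{sa}]$. Its off-diagonal entries are at most $2\epsilon^2$ in absolute value, so Lemma 2 gives $\sum_r|D_{rr}|\le C$. Therefore
$$\mathbb E(X_a^j-\bar V_a)^2=\mathbb E\Big(\sum_r\omega_r\tilde V_{ra}\Big)^2+\omega^\top D\omega\le\frac C{q^2}+C\epsilon^2\le C\epsilon^2.\tag{5}$$

**Steps 4 and 5.** By (5), $X$ has mean spread at most $C\epsilon$. So the fit exists, and Lemma 3 gives $W_1(X^1,\tilde X^1)\le C\epsilon$.

Fewer than $\epsilon N$ workers were ignored, so $|\bar V_{(B,l)}-\bar Z(B,l)|\le\epsilon$. Combine these facts with (4) and (5). Projection onto the simplex is Lipschitz and fixes $\bar Z(B)$, so
$$W_1\big(\hat Z(B),\bar Z(B)\big)\le C\epsilon\quad\text{for all }B\in\mathcal B.$$

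The functional $\Phi_B$ is Lipschitz for $W_1$. Since $1/N\le\epsilon$, it remains to show that
$$|\mathcal U(B)-\Phi_B(\bar Z(B))|\le C/N.$$

Adding the terms $i=j$ to $\sigma$ shows that $|\sigma(B)-\sum_l\mathrm{Var}\,\bar Z(B,l)|\le2/N$.

Next, draw the $K$ voters with replacement and let repeated voters answer independently. This changes $\mathcal P$ by at most $K^2/N$, and gives accuracy $\mathbb Ef_Y(\bar Z(B))$.

Finally, $z_y\ge z_l$ implies $f_y(z)\ge f_l(z)$. To see this, pair each vote count with the one that exchanges the counts of $y$ and $l$. The member of the pair with more votes for $y$ is at least as likely. By (A2), then, $f_Y(\bar Z(B))=\max_lf_l(\bar Z(B))$. ∎

## D Proof of Theorem 5

### D.1 Upper bound

Suppose the subroutine uses $n(\epsilon)$ stages in phase $\epsilon$. If all its estimates are accurate, an interval containing $B^*$ is never discarded, and every point that survives phase $\epsilon$ is $C\epsilon$-optimal. Failures contribute $O(1)$ to the regret. Thus
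$$R(T)\le C\Big(1+\epsilon_0T+\sum_{\epsilon\ge\epsilon_0}\epsilon\,n(\epsilon)\Big),\tag{6}$$
where the sum is over phases. Now use Lemma 4 with $\epsilon_0=\max\{T^{-1/(4m-2)},1/N\}$.

### D.2 Two standard facts

For a set $I$ of bonuses, let $\tau(I)\in[0,T]$ be the total weight that the regret formula places on offers in $I$.

**(F1)** Suppose every bonus in $I$ loses at least $\Delta$ in one instance, and every bonus outside $I$ loses at least $\Delta$ in another. If the two laws of the transcript are within $1/2$ in total variation, then one instance has regret at least $\Delta T/4$. Indeed, the two regrets sum to at least $\Delta(\mathbb E_1\tau(I)+T-\mathbb E_2\tau(I))\ge\Delta T/2$.

**(F2)** Suppose the probabilities of the answer vectors on a task are at least $c$, and differ by at most $\delta$ between two instances. The task then contributes at most $C\delta^2$ to the KL divergence, since KL is at most $\chi^2$. By the chain rule these contributions add up over tasks, also for adaptive mechanisms. Pinsker's inequality converts the total into a bound on total variation.

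### D.3 Mirror-image crowds

Name the answers $-\frac{m-1}2,\dots,\frac{m-1}2$, in unit steps. We first find a prior $\pi$ and numbers $\theta_y$ with $|\theta_y-y|<1/4$ such that
$$\mathbb E\,\theta_Y^j=0\ \text{ for odd }j\le2m-3,\qquad\mu:=\mathbb EY>0.\tag{7}$$

Consider the map $(\pi,\theta)\mapsto(\sum_y\pi_y\theta_y^j)_{j=0}^{2m-1}$ at the point $\pi_y=1/m$, $\theta_y=y$. Its Jacobian is invertible, by uniqueness of Hermite interpolation. So there is a smooth curve through this point along which the last moment grows at unit speed and the others stay fixed.

Let $H$ be the polynomial of degree at most $2m-1$ with $H(y)=y$ and $H'(y)=0$ at each answer $y$. At the starting point, the derivative of $\sum_y\pi_yy$ along the curve equals that of $\sum_y\pi_yH(\theta_y)$. The latter is the coefficient of degree $2m-1$ in $H$.

This coefficient is nonzero. The polynomial $H(u)-u$ vanishes with slope $-1$ at each of the $m$ answers. It therefore has a further zero between each consecutive pair, giving $2m-1\ge3$ zeros in all. A short move along the curve in the appropriate direction now gives (7).

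Define
$$\phi_l(u)=lu-\frac12\Big(l^2-\frac1m\sum_{y}y^2\Big).$$
These numbers sum to zero over $l$, and the largest belongs to the answer nearest to $u$. Give every worker the curve
$$Z(B,l)=\frac1m+\epsilon\,\phi_l(\theta_Y+B/4).$$
For small $\epsilon$ this satisfies (A1), and it satisfies (A2) without ties. The mirror instance uses the same formula with $\pi'_y=\pi_{-y}$ and $\theta'_y=-\theta_{-y}$.

**The instances favor different bonuses.** Let $n_l$ be the number of votes for $l$. Differentiating the multinomial probabilities shows that, for any vector $\phi$ with sum zero,
$$f_y\big(\tfrac1m\mathbf 1+\epsilon\phi\big)=\tfrac1m+\kappa\epsilon\phi_y+O(\epsilon^2).$$
Here $\kappa=m\,\mathbb E[\mathbf 1\{y\text{ wins}\}(n_y-n_l)]$ under uniform votes, for any $l\ne y$. It is positive, since a winner never has fewer votes than $l$ and sometimes has more.

The mean score is $O(\epsilon^2)$. In the two instances, therefore,
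$$\mathcal U(B)=\text{const}\pm\kappa\mu\epsilon B/4+O(\epsilon^2).$$
For small $\epsilon$, every $B\le1/2$ loses $c\epsilon$ in the first instance, and every $B>1/2$ loses $c\epsilon$ in the second.

**The instances are hard to tell apart.** Fix any bonuses. The probability of an answer vector on a task is
$$\mathbb E\prod_i\Big(\frac1m+\epsilon\phi_{l_i}(\theta_Y+B_i/4)\Big).$$
The product is a polynomial in $\theta_Y$ of degree at most $k$, whose coefficient of degree $j$ is $O(\epsilon^j)$. Passing to the mirror instance replaces the law of $\theta_Y$ by that of $-\theta_Y$. By (7), this preserves all moments through order $2m-2$.

If $k\le2m-2$, the transcripts have the same law. Then (F1) with a small constant $\epsilon$ proves (b).

For larger $k$, the probabilities differ by $O(\epsilon^{2m-1})$. By (F2) the divergence is at most $CT\epsilon^{4m-2}$. Taking $\epsilon=cT^{-1/(4m-2)}$ in (F1) gives the first term in (a).

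### D.4 A lone expert

Let the prior be uniform, and let workers $2,\dots,N$ answer uniformly at random. Worker 1 reports $Y$ with probability $x(B)$ and otherwise answers uniformly.

All answers are then independent and uniform, whatever $x$ is. So $\sigma=0$, and
$$\mathcal U(B)=\frac1m+\kappa\Big(1-\frac1m\Big)\frac{x(B)}N.$$
Applying (F1) to $x(B)=B$ and $x(B)=1-B$ gives regret at least $cT/N$. ∎

## E Proof of Theorem 6

Note that $\epsilon_1^3\max\{\epsilon_1,\gamma\}^2=1/T$.

### E.1 Upper bound

For a random ordered pair $(i,j)$, form the vector with $N(N-1)L_iL_j$ in coordinate $i$ and zeros elsewhere. Its mean is $(Q_1,\dots,Q_N)$, and its Euclidean norm is at most $N^2$. The average of $n$ samples therefore has expected Euclidean error at most $N^2/\sqrt n$.

Apply the bounded differences inequality to this error, and Hoeffding's inequality to the sum of the coordinates. With probability at least $1-T^{-2}$ in each phase, $Q$ and all the $Q_i$ are estimated to within $CN^2\epsilon\max\{\epsilon,\gamma\}$. The mean score is estimated to within $C\epsilon$.

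Apply Lemma 1 to $x$ and $\hat x$. The larger of their sums is at least $N\gamma$, and
$$\min\{S,\delta/S\}\le\min\{\sqrt\delta,\delta/(N\gamma)\}.$$
So the error in $\mathcal U$ is at most $C(\epsilon+\beta)$. Now use (6) with $\epsilon_0=\max\{\epsilon_1,\beta/2\}$ and $n(\epsilon)=C\epsilon^{-3}\max\{\epsilon,\gamma\}^{-2}\log T$.

For identical workers, $x^2=Q/(N(N-1))$. Clip the estimate of this quantity to $[0,1]$ and take its square root. This estimates $x$ to within $C\epsilon$, so we may take $\epsilon_0=\epsilon_1$.

### E.2 The term $T\epsilon_1$

From now on the prior is uniform. Put
$$\alpha_0=\Psi'(7/8),\qquad b=\min\{1,\alpha_0/(4\eta)\},\qquad\Lambda_0=2/b.$$
On a task with $n$ workers, the probability of an answer vector is
$$2^{-n}\sum_{|J|\text{ even}}\ \prod_{i\in J}x_iL_i.\tag{8}$$

Identical workers of skill $x$ give utility $G(B,x)=\Psi(x)-\eta Bx^2/2$. On $[0,b]\times[0,7/8]$ we have $\partial_xG\ge3\alpha_0/4$.

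Let $\epsilon=c\epsilon_1$ for a small $c$, and let $s=\max\{\gamma,2\epsilon\}\le1/2$. For $B\le b$,
$$G(B,s)\le\Psi(s)\le G(B,5s/4).$$
So there is a curve $x_0(B)\in[s,5s/4]$ with $G(B,x_0(B))=\Psi(s)$. By implicit differentiation its slope is at most $1/(6b)$. Extend it as a constant beyond $b$. In this baseline instance, $\mathcal U\le\Psi(s)$ everywhere.

Place $\lfloor b/(2\epsilon)\rfloor\ge4$ disjoint intervals of length $2\epsilon$ in $[0,b]$. Given a mechanism, one of these intervals, $I$, satisfies $\mathbb E_0\tau(I)\le\min\{T/4,C\epsilon T\}$ in the baseline.

Add to $x_0$ a tent of height $\epsilon$ supported on $I$. The new curve is $\Lambda_0$-Lipschitz, with values in $[s,7s/4]\subseteq[\gamma,7/8]$. Every bonus outside $I$ now loses at least $3\alpha_0\epsilon/4$.

The probabilities (8) are at least $16^{-k}$ and have no linear term. They therefore change by $O(s\epsilon)$, and only in stages where some worker is offered a bonus in $I$. Each such stage adds at least $1/(kM)$ to $\tau(I)$. By (F2), the divergence from the baseline is at most
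$$Cs^2\epsilon^2\,\mathbb E_0\tau(I)\le Cs^2\epsilon^3T\le1/8$$
for small $c$. Thus $\mathbb E\tau(I)\le T/2$ in the new instance, and its regret is at least $3\alpha_0\epsilon T/8$.

### E.3 The term $T\beta$

Suppose $g:=2-N\gamma>0$. Give workers $3,\dots,N$ skill zero. By (1),
$$\mathcal U(B)=\frac12+\frac{\alpha(x_1+x_2)}N-\frac{\eta Bx_1x_2}{N(N-1)}.$$

Put $\omega=g/16$ and $b'=bg/2$. For $B\le b'$, define $w(B)$ by
$$w-\frac{\eta B}{2\alpha(N-1)}\,w^2=1-\frac g4.$$
The coefficient of $w^2$ is at most $g/16$ in absolute value. So there is a unique solution in $[1-g/4,1-g/8]$, and its slope is at most $1/(6b)$.

Define two instances by
$$x_1=we^{u},\qquad x_2=we^{-u},\qquad\text{with}\quad u(B)=\frac{2\omega B}{b'}\quad\text{or}\quad u(B)=\frac{2\omega B}{b'}-2\omega.$$
Extend the skills as constants beyond $b'$. They are at most $(1-g/8)e^{g/8}\le1$, and their slopes are at most $1/b$ in absolute value. Their sum is at least $2-g/2\ge N\gamma$. Both instances are therefore admissible.

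For all $B,B'$, the product $x_1(B)x_2(B')$ is the same in the two instances. By (8), the transcripts have the same law. On $[0,b']$, however,
$$\mathcal U(B)=\text{const}+\frac{2\alpha}N\,w(B)\big(\cosh u(B)-1\big),$$
and $\mathcal U$ decreases beyond $b'$.

We have $w\in[1/2,1]$ and $\cosh2\omega-1\ge4(\cosh\omega-1)$. So in the first instance, every $B\le b'/2$ loses at least $\alpha\omega^2/N$ against $b'$. In the second, every $B>b'/2$ loses at least that much against $0$. By (F1), the regret is at least $cTg^2/N$. ∎

## F Proof of Theorem 7

Let $W$ be a bounded function of $Y\in\{-1,+1\}$ that has the sign of $Y$, mean zero and variance $\nu$. A worker's signal has conditional mean $\epsilon W$ under low effort and $2\epsilon W$ under high effort.

Put $c_0=\alpha/(3\eta)$ and $\bar B=c_0/\epsilon$. The cost of high effort is uniform on $[0,c_0\nu\epsilon]$.

**Equilibrium.** On a given task, let $\rho_i\in[1,2]$ be one plus worker $i$'s probability of high effort. Truthful answers have mean zero, so the expected penalty on unshared tasks does not depend on what a worker does. A worker's signal is positively correlated with his reference's answer, so reporting it is a best response.

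His mean score against worker $j$ is $\epsilon^2\nu\rho_i\rho_j/2$. Let $\bar\rho_i$ be the mean of $\rho_j$ over his references, or zero if the task is not scored. High effort gains $B_i\epsilon^2\nu\bar\rho_i/2$. The equilibrium equations are therefore
$$\rho_i=1+\frac{B_i}{2\bar B}\,\bar\rho_i.$$
This system is a contraction on $[1,2]^n$, where $n$ is the number of workers on the task. Its unique solution does not depend on $W$.

Under a common bonus, $\rho=(1-B/(2\bar B))^{-1}$ ranges over $[1,2]$, and
$$\mathcal U=\mathbb E\Psi(\epsilon\rho|W|)-\frac{\eta B\epsilon^2\nu\rho^2}2=\frac12+\alpha\epsilon\Big(\rho\,\mathbb E|W|-\frac\nu3\rho(\rho-1)\Big)+O(\epsilon^3).$$
The exact formula gives the claims about payments and Lipschitz constants. The expression in large parentheses is a strictly concave quadratic, maximized at $\rho^*=\frac12+\frac{3\mathbb E|W|}{2\nu}$.

**Instances.** We use three.

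| | $\Pr[Y=+1]$ | Values of $W$ | $\nu$ | $\rho^*$ |
|---|---|---|---|---|
| I | $1/2$ | $1,\,-1$ | $1$ | $2$ |
| II | $1/2$ | $3,\,-3$ | $9$ | $1$ |
| III | $1/10$ | $3,\,-1/3$ | $1$ | $7/5$ |

For small $\epsilon$, a bonus with $\rho\le1.7$ loses $c\epsilon$ in I. Any other bonus loses $c\epsilon$ in both II and III.

For any bonuses, an answer vector has probability $2^{-n}\mathbb E\prod_i(1+\epsilon\rho_iWL_i)$, with the same $\rho_i$ in all three instances.

Instances I and II have symmetric errors and the same first moment of $W$. Their probabilities differ by $O(\epsilon^2)$. Facts (F1) and (F2) with $\epsilon=cT^{-1/4}$ give regret $\Omega(T^{3/4})$.

Instances I and III have the same first two moments of $W$. Their probabilities differ by $O(\epsilon^3)$. The choice $\epsilon=cT^{-1/6}$ gives regret $\Omega(T^{5/6})$. ∎
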